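# Error Bounds and a Sharp Accuracy Threshold for Strongly Monotone Set-Valued Vector Quasi Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for quasi variational inequalities place restrictive conditions on the constraint map, such as Lipschitz dependence of the projection or a Hölder condition of order $\alpha>2$ at the solution. We determine what can be achieved under ordinary Lipschitz or Hölder continuity in the Hausdorff distance. Consider a set-valued vector quasi variational inequality in $\mathbb R^n$ whose criteria are upper semicontinuous, compact convex valued and strongly monotone with modulus $\mu$. Suppose that a given scalarization has a solution certified by an operator value of norm at most $M$. For $L$-Lipschitz constraint maps, $0<L\le1$, the threshold of efficiently attainable accuracy is exactly
$$\rho^*=\frac{2L}{1+L^2}\cdot\frac M\mu .$$
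A penalty iteration comes within $\rho^*+\varepsilon$ of a solution after $O(\log(1/\varepsilon))$ evaluations of the constraint map, solving one strongly monotone inclusion per evaluation. For every fixed $\rho<\rho^*$, any randomized algorithm needs, in the worst case, a number of evaluations exponential in $n$ to come within $\rho$. This holds even for the identity operator, polytope-valued constraints and a unique solution. For a general modulus of continuity, the threshold is governed by comparison of the modulus with a circle of radius $M/\mu$. In particular, the Hölder order $2$ is critical for all algorithms that access the constraint map by evaluations.

## Keywords

Set-Valued Vector Quasi Variational Inequality Problem, Gap Function, Error Bounds, Hölder Map, Fixed Point Symmetric Map, Penalty Method, Query Complexity

## 1. Introduction

Let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty closed convex values. Let $F_i:\mathbb R^n\rightrightarrows\mathbb R^n$, $i=1,\dots,m$, be upper semicontinuous with nonempty compact convex values. We assume throughout that each $F_i$ is strongly monotone with modulus $\mu>0$:
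$$\langle f-f',x-x'\rangle\ge\mu\|x-x'\|^2,\qquad f\in F_i(x),\ f'\in F_i(x').$$
The *set-valued vector quasi variational inequality* (SVQVI) asks for $x^*\in K(x^*)$ and $f_i\in F_i(x^*)$ with
$$\big(\langle f_1,y-x^*\rangle,\dots,\langle f_m,y-x^*\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(x^*).$$
We write $S$ for its solution set and $\mathcal K=\{x\mid x\in K(x)\}$ for its feasible set. The symbols $P_C$, $d(\cdot,C)$ and $H$ denote Euclidean projection, distance and Hausdorff distance. The map $K$ is called *$L$-Lipschitz* if $H(K(x),K(x'))\le L\|x-x'\|$ for all $x,x'$.

For $m=1$ the problem is a scalar quasi variational inequality (QVI). For constant $K$ it is the vector variational inequality of Li and Mastroeni [1].

Aussel, Correa and Marechal [2] obtained gap function error bounds for scalar QVIs whose constraint map is fixed point symmetric or satisfies a Hölder condition at a solution $x^*$. Gupta and Mehra [3] extended these bounds to the SVQVI, assuming that the union of the $F_i$ is strongly monotone. Their Hölder condition has order $\alpha>2$, so it requires $K$ to be very flat at $x^*$. Their bounds concern points of $K(x^*)$, a set which is unknown until the problem has been solved.

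Global error bounds and linearly convergent methods usually rest on a different hypothesis,
$$\|P_{K(x)}(z)-P_{K(x')}(z)\|\le L\|x-x'\|,\qquad\forall x,x',z,\tag{1}$$
with $L$ small relative to the conditioning of the operator; see Noor and Oettli [4], Nesterov and Scrimali [5], and [6] [7]. Other results, including some in [8], assume calmness of a solution map. Condition (1) holds for Lipschitz translations of a fixed set. It is restrictive in general, because projections are only $\frac12$-Hölder with respect to the Hausdorff distance [9] [10]. At the other extreme, general QVIs are PPAD-hard [11] [12].

The natural intermediate hypothesis is that $K$ itself is Lipschitz. This holds, for example, for $K(x)=\{y\in C\mid\phi(x,y)\le0\}$ when $C$ is compact and convex, $\phi$ is convex in $y$ and uniformly Lipschitz in $x$, and a uniform Slater condition is satisfied. We ask how accurately a solution can be located under this hypothesis, and whether the order $2$ in [3] is a limitation of gap functions or of the problem itself.

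In this paper we answer both questions. Suppose that a given scalarization has a solution $x^*$ certified by an operator value of norm at most $M$. Put
$$R=M/\mu,\qquad c(r)=R-\sqrt{R^2-r^2},\quad 0\le r\le R.\tag{2}$$
Suppose also that $H(K(x),K(x^*))\le\omega(\|x-x^*\|)$ for a continuous nondecreasing function $\omega$, and that a point within $\rho_0\le R$ of $x^*$ is known. We prove the following dichotomy for $0<\rho<\rho_0$.

- If $\omega<c$ on $[\rho,\rho_0]$, then accuracy $\rho$ is reached with a number of evaluations of $K$ that does not depend on $n$ (Theorem 4.2).
- If $\omega>c$ somewhere in $[\rho,\rho_0)$, then every randomized algorithm needs $2^{\Omega(n)}$ evaluations in the worst case (Theorem 5.1).

For $L$-Lipschitz maps with $0<L\le1$, the transition is at $2LR/(1+L^2)$. Hence no Lipschitz constant, however small, can replace (1) if arbitrary accuracy is required. For $\omega(r)=Lr^\alpha$ the threshold is positive whenever $\alpha<2$. For $\alpha=2$ it vanishes exactly when $2LM\le\mu$.

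The penalty we use is the classical Moreau–Yosida one, which has also been applied to state-dependent constraints in evolution problems [13]. The lower bound uses the query complexity of Brouwer fixed points [14] [15] and the standard device of hiding a direction by concentration of measure, as in [16]. To our knowledge, the sharp penalty estimate, the construction that matches it and the resulting threshold are new. The lower bound is a statement about high dimension. We do not decide the borderline case in which $\omega$ reaches $c$ without exceeding it.

Section 2 recalls scalarization. Section 3 shows what the classical gap function yields for Lipschitz maps, with and without fixed point symmetry. Section 4 proves the upper bounds, and Section 5 proves that they are optimal.

## 2. Scalarization

Let $\Sigma$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Sigma$ put $F_\lambda=\sum_i\lambda_iF_i$. This map is upper semicontinuous, compact convex valued and strongly monotone with modulus $\mu$, and hence it is maximal monotone. Its domain is $\mathbb R^n$, so its sum with any maximal monotone map has exactly one zero [17, Chapter 12].

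**Definition 2.1.** The set $S_\lambda$ consists of the points $x^*\in\mathcal K$ for which some $f^*\in F_\lambda(x^*)$ satisfies
$$\langle f^*,y-x^*\rangle\ge0,\qquad\forall y\in K(x^*).$$
Such an $f^*$ is called a *multiplier* of $x^*$.

The gap function of [3] is
$$g(x)=\inf_{f_i\in F_i(x)}\ \sup_{y\in K(x)}\ \min_{1\le i\le m}\langle f_i,x-y\rangle .$$
The next lemma is the usual minimax argument; compare [1] [3].

**Lemma 2.1.** We have $S=\bigcup_{\lambda\in\Sigma}S_\lambda$ and, for $x\in\mathcal K$,
$$g(x)=\min_{\lambda\in\Sigma,\ f\in F_\lambda(x)}\ \sup_{y\in K(x)}\langle f,x-y\rangle .\tag{3}$$

*Proof.* Fix $x\in\mathcal K$ and $f_i\in F_i(x)$. Since $\Sigma$ is compact, the minimax theorem gives
$$\sup_{y\in K(x)}\min_i\langle f_i,x-y\rangle=\min_{\lambda\in\Sigma}\sup_{y\in K(x)}\Big\langle\sum_i\lambda_if_i,x-y\Big\rangle .$$
The vectors $f_i$ certify that $x\in S$ exactly when the left side is at most zero. This proves the first claim. The supremum on the right is lower semicontinuous in $(\lambda,f_1,\dots,f_m)$, which ranges over a compact set. This proves (3). ∎

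**Remark 2.1.** If $K$ is continuous and its values lie in a compact convex set $C$, then every $S_\lambda$ is nonempty [18]. In that case any bound for the $F_i$ on $C$ also bounds all multipliers.

## 3. Error Bounds by the Classical Gap Function

### 3.1. Lipschitz Constraint Maps

When the argument of [2] [3] is adapted to $\alpha=1$, an additive term remains.

**Proposition 3.1.** Suppose the following hold.

1) $K$ is $L$-Lipschitz.
2) $x\in\mathcal K$, and $(\lambda,f)$ attains the minimum in (3).
3) $x^*\in S_\lambda$ has the multiplier $f^*$.

Then
$$\|x-x^*\|\le\sqrt{\frac{g(x)}\mu}+\frac{L(\|f\|+\|f^*\|)}\mu .\tag{4}$$

*Proof.* Let $r=\|x-x^*\|$. Both $d(x^*,K(x))$ and $d(x,K(x^*))$ are at most $Lr$. Hence
$$\langle f,x-x^*\rangle\le g(x)+Lr\|f\|,\qquad\langle f^*,x-x^*\rangle\ge-Lr\|f^*\|.$$
Strong monotonicity gives $\mu r^2\le g(x)+Lr(\|f\|+\|f^*\|)$, and (4) follows. ∎

**Example 3.1.** Let $0<L<1$ and $F_i(x)=\{x\}$ on $\mathbb R^2$. Choose unit vectors $x^0,x^1$ at distance $2L$, and put $\delta=1-\langle x^0,x^1\rangle=2L^2$. Define the segment
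$$K(x)=\big[x^0+t\delta x^1,\ x^1+(1-t)\delta x^0\big],\qquad t=P_{[0,1]}\Big(\frac{\langle x-x^0,x^1-x^0\rangle}{4L^2}\Big).$$
Both endpoints are $L$-Lipschitz in $x$. The segment $K(x^j)$ is tangent to the unit circle at $x^j$, so $x^0$ and $x^1$ are both solutions. Equality holds in (4) for this pair. Thus no function that vanishes on $S$ can replace $\sqrt{g/\mu}$ in (4) with a smaller additive term.

### 3.2. Fixed Point Symmetric Contractions

**Definition 3.1.** [2] The map $K$ is *fixed point symmetric* if $x\in\mathcal K$ and $y\in K(x)$ imply $x\in K(y)$.

For contractions, this property removes the additive term.

**Theorem 3.1.** Suppose the following hold.

1) $K$ is $L$-Lipschitz with $L<1$.
2) $K$ is fixed point symmetric.

Then $\mathcal K$ is nonempty, closed and convex, and $S$ does not change if $K$ is replaced by the constant map $\mathcal K$. Moreover,
$$d(x,S)\le\sqrt{g(x)/\mu},\qquad\forall x\in\mathcal K.$$

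*Proof.* In Nadler's iteration $x_{j+1}=P_{K(x_j)}(x_j)$ [19], each step is at most $L$ times as long as the previous one. Hence the closed set $\mathcal K$ is nonempty, and
$$d(x,\mathcal K)\le d(x,K(x))/(1-L),\qquad x\in\mathbb R^n.\tag{5}$$

Let $x,z\in\mathcal K$ and $y=P_{K(x)}(z)$. Symmetry gives $x\in K(y)$, so
$$d(x,K(z))\le L\|y-z\|=L\,d(z,K(x)).$$
Exchanging $x$ and $z$ shows that both distances vanish. Thus $\mathcal K\subseteq K(x)$ for all $x\in\mathcal K$.

If $y\in\operatorname{conv}\mathcal K$, then $y\in K(x)$ for all $x\in\mathcal K$. By symmetry $\mathcal K\subseteq K(y)$, and therefore $y\in K(y)$. So $\mathcal K$ is convex.

Let $x_\lambda$ be the unique solution of the variational inequality for $F_\lambda$ on $\mathcal K$, with multiplier $f^*$. The inclusion just proved gives $S_\lambda\subseteq\{x_\lambda\}$. For the converse, take $y\in K(x_\lambda)$ and $y_s=x_\lambda+s(y-x_\lambda)$, $0<s<1$. By symmetry, $K(y_s)$ contains $x_\lambda$. It also contains a point within $Ls\|y-x_\lambda\|$ of $y$. By convexity $d(y_s,K(y_s))=O(s^2)$, and by (5), $d(y_s,\mathcal K)=O(s^2)$. Hence $s\langle f^*,y-x_\lambda\rangle\ge-O(s^2)$. Letting $s\to0$ gives $S_\lambda=\{x_\lambda\}$.

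Finally, let $x\in\mathcal K$ and let $(\lambda,f)$ attain (3). Since $x_\lambda\in K(x)$,
$$\mu\|x-x_\lambda\|^2\le\langle f-f^*,x-x_\lambda\rangle\le\langle f,x-x_\lambda\rangle\le g(x).\qquad∎$$

**Remark 3.1.** The condition $L<1$ is sharp. Let $F_i(x)=\{x\}$ and let $K(x)$ be the closed unit ball centered at $x$. This map is fixed point symmetric and $1$-Lipschitz. Here $S=\{0\}$ and $g(x)=\|x\|$, so the bound fails for $\|x\|>1$.

## 4. Error Bounds by a Penalty Residual

From now on no symmetry is assumed. For $\lambda\in\Sigma$ and $\beta\ge0$, let $p_\beta(x)$ be the unique solution $p$ of
$$0\in F_\lambda(p)+\beta\big(p-P_{K(x)}(p)\big).\tag{6}$$
Only the single set $K(x)$ enters this inclusion. All our upper bounds come from the following estimate.

**Lemma 4.1.** Let $x^*\in S_\lambda$ have the multiplier $f^*$, and let $H(K(x),K(x^*))\le h$. Then
$$\|p_\beta(x)-x^*\|\le\frac{\|f^*\|+\beta h}{\sqrt{\mu^2+2\mu\beta}}.\tag{7}$$

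*Proof.* Write $p=p_\beta(x)$, $y=P_{K(x)}(p)$ and $u=\beta(y-p)$. Then $u\in F_\lambda(p)$, and $\langle u,y'-y\rangle\ge0$ for all $y'\in K(x)$. Since $d(x^*,K(x))\le h$ and $d(y,K(x^*))\le h$,
$$\langle u,x^*-y\rangle\ge-h\|u\|,\qquad\langle f^*,x^*-y\rangle\le h\|f^*\|.$$
Using $\beta(x^*-p)=\beta(x^*-y)+u$, we get
$$\beta\langle f^*-u,x^*-p\rangle\le\beta h(\|f^*\|+\|u\|)+\langle f^*-u,u\rangle .$$
Now $2\langle f^*-u,u\rangle=\|f^*\|^2-\|u\|^2-\|f^*-u\|^2$. Therefore
$$2\beta\langle f^*-u,x^*-p\rangle+\|f^*-u\|^2\le(\|f^*\|+\beta h)^2-(\|u\|-\beta h)^2 .$$
Strong monotonicity gives $\langle f^*-u,x^*-p\rangle\ge\mu\|x^*-p\|^2$, and hence also $\|f^*-u\|\ge\mu\|x^*-p\|$. So the left side is at least $(2\mu\beta+\mu^2)\|x^*-p\|^2$. ∎

### 4.1. Lipschitz Constraint Maps

**Theorem 4.1.** Suppose the following hold.

1) $K$ is $L$-Lipschitz with $0<L\le1$.
2) $\beta=\mu(1-L^2)/(2L^2)$.

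Then for every $x^*\in S_\lambda$ with multiplier $f^*$, and every $x\in\mathbb R^n$,
$$\|x-x^*\|\le\frac2{1+L^2}\,\|x-p_\beta(x)\|+\frac{2L}{1+L^2}\cdot\frac{\|f^*\|}\mu .\tag{8}$$
Moreover, from any $z_0$, the iterates $z_{j+1}=p_\beta(z_j)$ satisfy
$$\|z_j-x^*\|\le\frac{2L}{1+L^2}\cdot\frac{\|f^*\|}\mu+2^{-j}\|z_0-x^*\|.\tag{9}$$

*Proof.* We have $\mu^2+2\mu\beta=\mu^2/L^2$. With $h=L\|x-x^*\|$, inequality (7) becomes
$$\|p_\beta(x)-x^*\|\le\frac{L\|f^*\|}\mu+\frac{1-L^2}2\,\|x-x^*\|.\tag{10}$$
The triangle inequality gives (8). Iterating (10) and summing the geometric series gives (9). ∎

The iteration does not need to know $\|f^*\|$, and there is no condition linking $L$ to a Lipschitz constant of the criteria. The residual $\|x-p_\beta(x)\|$ need not vanish on $S$, which is why (8) is compatible with Example 3.1.

By strong monotonicity, the zero of $F_\lambda$ lies within $\|f^*\|/\mu$ of $x^*$. Together with Lemma 2.1, this gives an approximation of the whole solution set.

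**Corollary 4.1.1.** In Theorem 4.1, suppose that every $S_\lambda$ is nonempty and that each of its points has a multiplier of norm at most $M$. Let $z_j(\lambda)$ be the iterates started at the zero of $F_\lambda$. Then
$$H\big(\{z_j(\lambda)\mid\lambda\in\Sigma\},\,S\big)\le\Big(\frac{2L}{1+L^2}+2^{-j}\Big)\frac M\mu .$$

**Remark 4.1.** By (10), an error of at most $\eta$ in each $p_\beta(z_j)$ adds at most $2\eta$ to (9). If $F_\lambda$ is single-valued and $\Gamma$-Lipschitz, then (6) is a $\mu$-strongly monotone, $(\Gamma+\beta)$-Lipschitz equation. Forward steps solve it at a linear rate independent of $n$, using only values of $F_\lambda$ and projections onto $K(z_j)$.

### 4.2. General Moduli of Continuity

Fix $\mu,M>0$, and let $R$ and $c$ be as in (2). Fix $0<\rho_0\le R$ and a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 4.1.** An SVQVI, together with a weight $\lambda$ and a point $z_0$, belongs to the class $\mathcal P(\mu,M,\omega,\rho_0)$ if there is an $x^*\in S_\lambda$ such that

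1) $x^*$ has a multiplier of norm at most $M$;
2) $\|z_0-x^*\|\le\rho_0$;
3) $H(K(x),K(x^*))\le\omega(\|x-x^*\|)$ for all $x$.

For $\rho_0=R$ no initial guess is needed, since the zero of $F_\lambda$ can serve as $z_0$. For $\omega(r)=Lr^\alpha$, condition 3) is a two-sided form of the Hölder condition of [2] [3]. The next theorem uses it only for $\|x-x^*\|\le\rho_0$.

An algorithm is given the criteria, $\lambda$, $z_0$ and the parameters of the class. It learns about $K$ through *evaluations*: it names a point $x$ and receives the entire set $K(x)$.

**Definition 4.2.** An accuracy $\rho>0$ is *tractable* for the class if a deterministic algorithm always finds a point $z$ with $d(z,S)\le\rho$, using a number of evaluations bounded in terms of $\rho$ and the parameters of the class only.

It is *intractable* if there is a $\gamma>0$ with the following property for all large $n$. Every randomized algorithm that finds such a point with probability at least $1/2$, on each problem of the class in $\mathbb R^n$, needs at least $2^{\gamma n}$ evaluations in the worst case.

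**Theorem 4.2.** Let $0<\rho\le\rho_0$. If $\omega(r)<c(r)$ for all $r\in[\rho,\rho_0]$, then $\rho$ is tractable for $\mathcal P(\mu,M,\omega,\rho_0)$.

*Proof.* Suppose that $\|z_j-x^*\|\le\rho_j$, where $\rho<\rho_j\le\rho_0$. Put
$$h_j=\max\{\omega(\rho_j),c(\rho)\}\in(0,R),\qquad\beta_j=\mu\Big(\frac R{h_j}-1\Big),\qquad z_{j+1}=p_{\beta_j}(z_j).$$
By (7),
$$\|z_{j+1}-x^*\|\le\frac{2R-h_j}{\sqrt{2R/h_j-1}}=\sqrt{h_j(2R-h_j)}=c^{-1}(h_j)=:\rho_{j+1}.$$
Thus $\rho_{j+1}=\max\{c^{-1}(\omega(\rho_j)),\rho\}$. The continuous function $r-c^{-1}(\omega(r))$ has a positive minimum $\eta$ on $[\rho,\rho_0]$. So $\rho_j=\rho$ after at most $\lceil\rho_0/\eta\rceil$ steps. ∎

## 5. Optimality of the Threshold

We now show that the circle in Theorem 4.2 cannot be crossed by any efficient method. In the problems constructed below every $F_i$ is the identity. Then $x$ is a solution exactly when
$$x=P_{K(x)}(0),\tag{11}$$
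and its multiplier is $x$.

### 5.1. Construction of the Constraint Maps

The constraint map is a product of two factors. The first factor encodes an arbitrary Brouwer problem in a set that hardly moves.

Let $Q=[0,1]^d$, and let $B:Q\to Q$ be $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge1$. Let $0<\sigma\le1$ and $\theta=\sigma/(2d\Lambda)$. For $v=(v_0,v')\in\mathbb R\times\mathbb R^d$ put
$$\xi(v)=P_Q\big(v'/(\sigma\theta)\big),\qquad\varphi=B(\xi(v)),$$
$$A(v)=\big\{\sigma\big(1-\theta^2\langle\varphi,y-\varphi\rangle,\ \theta y\big)\ \big|\ y\in Q\big\}.$$

**Lemma 5.1.** The following hold.

1) $P_{A(v)}(0)=\sigma(1,\theta\varphi)$. In particular, $v=P_{A(v)}(0)$ implies $B(\xi(v))=\xi(v)$.
2) All points of $A(v)$ have norm at most $2\sigma$.
3) $H(A(v),A(\tilde v))\le\sigma\min\{1,\|v-\tilde v\|\}$.

*Proof.* The choice $y=\varphi$ gives the point $\sigma(1,\theta\varphi)$. Its difference from any other point of $A(v)$ is orthogonal to it. This proves 1). Claim 2) follows from $\theta^2d\le1/4$ and $\theta\sqrt d\le1/2$.

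For 3), compare points with the same $y$. Their distance is
$$\sigma\theta^2|\langle\varphi-\tilde\varphi,\,y-\varphi-\tilde\varphi\rangle|\le2d\sigma\theta^2\|\varphi-\tilde\varphi\|_\infty .$$
Since $\|\varphi-\tilde\varphi\|_\infty\le\min\{1,\Lambda\|v-\tilde v\|/(\sigma\theta)\}$, the claim follows. ∎

The second factor converts a Hausdorff displacement $1-\sqrt{1-\ell^2}$ into a displacement $\ell$ of the projection, in a direction that the initial set does not reveal.

Divide the coordinates of $\mathbb R^{qk}$ into $k$ blocks of size $q$. Let $E$ be the set of unit vectors having exactly one nonzero coordinate in each block, equal to $k^{-1/2}$. Let $D$ be the polytope of nonnegative vectors whose sum over each block is at most $k^{-1/2}$. Then $D$ contains $0$ and $E$, and $0\le\langle y,e\rangle\le1$ for $y\in D$ and $e\in E$.

Fix $e\in E$ and $0<\ell<1$. Put $\delta=1-\sqrt{1-\ell^2}$, and consider the unit vectors $\nu=(1,0)$ and $\nu_e=(1-\delta,\ell e)$ of $\mathbb R\times\mathbb R^{qk}$. For $0\le t\le1$ define the polytope
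$$C_t=\Big\{(1,\ell y)+t\delta\big[(1-\langle y,e\rangle)\nu_e-\langle y,e\rangle\nu\big]\ \Big|\ y\in D\Big\}.$$

**Lemma 5.2.** The following hold.

1) $C_0$ does not depend on $e$, and $H(C_t,C_{t'})\le\delta|t-t'|$.
2) The $\mathbb R^{qk}$-component of $P_{C_t}(0)$ is $\chi(t)e$, where $\chi(t)\ge\ell t$.
3) $P_{C_1}(0)=\nu_e$.

*Proof.* The vector in square brackets is a convex combination of unit vectors. This proves 1).

Use coordinates in the plane spanned by $\nu$ and $(0,e)$. The orthogonal projection onto this plane sends the point with parameter $y$ to $(1-s)U+sV$, where $s=\langle y,e\rangle$ and
$$U=\big(1+t\delta(1-\delta),\ t\delta\ell\big),\qquad V=(1-t\delta,\ \ell).$$
The choices $y=se$ show that $[U,V]\subseteq C_t$. Hence $P_{C_t}(0)=P_{[U,V]}(0)$.

Put $\kappa=1-t\delta>0$. Since $\delta(2-\delta)=\ell^2$, we have $V-U=\ell(-t\ell,\kappa)$. The point of the line $UV$ nearest to the origin is therefore
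$$\frac{\kappa^2+t\ell^2}{\kappa^2+t^2\ell^2}\,(\kappa,\ t\ell).$$
Its second coordinate is the mean of $t\ell$ and $\ell$ with weights $\kappa^2$ and $t^2\ell^2$. This number lies in $[t\ell,\ell]\subseteq[t\delta\ell,\ell]$, so the point belongs to $[U,V]$. This proves 2), and setting $t=1$ gives 3). ∎

We now couple the two factors. Let $\varepsilon>0$, $0<a<1$ and $0<b<(1-a)\ell$. For $x=(x_0,w,v)\in\mathbb R\times\mathbb R^{qk}\times\mathbb R^{1+d}$ define
$$\psi(x)=\max\{0,\ \langle w,e\rangle-a\|w\|\},$$
$$\tau(x)=\frac{\sigma\theta}{\Lambda+1}\max\{0,\ \varepsilon-\|B(\xi(v))-\xi(v)\|_\infty\},$$
$$t(x)=\min\Big\{1,\ \frac{\max\{\psi(x),\tau(x)\}}b\Big\},\qquad K(x)=C_{t(x)}\times(1-t(x))A(v).\tag{12}$$
Near a fixed point of $B$, the term $\tau$ starts a motion in the direction $e$. The term $\psi$ then amplifies that motion until $t=1$.

**Proposition 5.1.** Let $x^*=(\nu_e,0)$. The polytope-valued map (12) has the following properties.

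1) $H(K(x),K(\tilde x))\le(\delta+3\sigma)\min\{1,\|x-\tilde x\|/b\}$.
2) The unit vector $x^*$ is the only solution of (11).
3) $K(x)=K(x^*)$ whenever $\|x-x^*\|\le(1-a)\ell-b$.
4) $\psi(x)>0$ whenever $\|x-x^*\|<(1-a)\ell$.
5) If $\psi(x)=\tau(x)=0$, then $K(x)=C_0\times A(v)$, which does not depend on $e$.

*Proof.* Where $\psi>0$, its gradient with respect to $w$ is $e-aw/\|w\|$. The squared norm of this vector is $1-2a\langle e,w\rangle/\|w\|+a^2\le1-a^2$. So $\psi$ is $1$-Lipschitz. The factor in front of $\tau$ makes $\tau$ also $1$-Lipschitz. Hence
$$|t(x)-t(\tilde x)|\le\min\{1,\|x-\tilde x\|/b\}.$$
By Lemmas 5.1 and 5.2,
$$H(K(x),K(\tilde x))\le(\delta+2\sigma)|t(x)-t(\tilde x)|+\sigma\min\{1,\|x-\tilde x\|\}.$$
Since $b<1$, this gives 1).

Let $x$ solve (11), and put $t=t(x)$. The projection in (11) is computed separately in the two factors.

If $t=0$, then $v=P_{A(v)}(0)$, so $\xi(v)$ is a fixed point of $B$. Then $\tau(x)>0$, which contradicts $t=0$.

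If $0<t<1$, then $w=\chi(t)e$ by Lemma 5.2. Thus
$$\psi(x)=(1-a)\chi(t)\ge(1-a)\ell t>bt .$$
This gives $t(x)>t$, again a contradiction.

So $t=1$ and $x=x^*$. Conversely, $\psi(x^*)=(1-a)\ell>b$, so $t(x^*)=1$ and $x^*$ is a solution. This proves 2).

Claims 3) and 4) follow from $\psi(x)\ge(1-a)\ell-\|x-x^*\|$. Claim 5) is immediate. ∎

### 5.2. Lower Bound on the Number of Evaluations

We use the following result of Babichenko [15], which extends the deterministic lower bound of Hirsch, Papadimitriou and Vavasis [14].

**Proposition 5.2.** [15] There are constants $\Lambda\ge1$, $\varepsilon>0$ and $\gamma_0>0$ such that the following holds for all large $d$. Suppose that a randomized algorithm, for every map $B:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in the maximum norm, finds with probability at least $1/4$ a point $\xi$ with $\|B(\xi)-\xi\|_\infty\le\varepsilon$. Then it needs at least $2^{\gamma_0d}$ evaluations of $B$ in the worst case.

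**Theorem 5.1.** Let $0<\rho<\rho_0$, and suppose that $\omega(r)>c(r)$ for some $r\in[\rho,\rho_0)$. Then $\rho$ is intractable for $\mathcal P(\mu,M,\omega,\rho_0)$.

This remains true for the subclass in which $F_i(x)=\{\mu x\}$, the values of $K$ are polytopes and the solution is unique. If $\omega$ is concave, one may further require
$$H(K(x),K(\tilde x))\le\omega(\|x-\tilde x\|),\qquad\forall x,\tilde x.\tag{13}$$

*Proof.* By rescaling lengths and the operator, we may assume $\mu=M=R=1$.

*Choice of parameters.* Choose $\ell\in(r,\rho_0)$, $\sigma\in(0,1]$ and $a\in(0,1)$ such that
$$c(\ell)+3\sigma\le\omega(r),\qquad(1-a)\ell>r.$$
Take $\Lambda$ and $\varepsilon$ from Proposition 5.2. Put $q=\lceil4/a^2\rceil$ and $d=k=\lfloor(n-2)/(q+1)\rfloor$. The construction uses $(q+1)k+2$ coordinates, and we constrain any remaining ones to be zero. The starting point $z_0=(1-\delta,0,0)$ is at distance $\ell<\rho_0$ from $x^*$. It depends on neither $e$ nor $B$.

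For general $\omega$, take $b=(1-a)\ell-r$. By Proposition 5.1, $H(K(x),K(x^*))$ vanishes for $\|x-x^*\|\le r$ and never exceeds $\omega(r)$. So the problem belongs to the class.

For concave $\omega$, take $b=r$. Then (13) follows from Proposition 5.1 and the inequality $\omega(r)\min\{1,s/r\}\le\omega(s)$.

*The direction is hidden.* Draw $e$ uniformly from $E$. Fix $w\ne0$, with blocks $w^1,\dots,w^k$. Then $\langle w,e\rangle$ is a sum of $k$ independent terms, of which the $j$th has absolute value at most $\|w^j\|/\sqrt k$. Its mean is
$$\frac1{q\sqrt k}\sum_{i=1}^{qk}w_i\le\frac{\|w\|}{\sqrt q}\le\frac a2\|w\|.$$
Hoeffding's inequality therefore gives, for every fixed $x$,
$$\Pr\{\psi(x)>0\}\le\exp(-a^2k/8).\tag{14}$$

*Simulation.* Suppose that an algorithm attains accuracy $\rho$ with probability at least $1/2$ on all these problems, using at most $T$ evaluations. Fix $B$. Run the algorithm for at most $T$ evaluations, answering each with $C_0\times A(v)$. List its evaluation points and its output, if there is one. This list has at most $T+1$ points and is independent of $e$.

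Suppose that $\psi$ and $\tau$ vanish at all listed points. By Proposition 5.1, 5), the run on the true map $K$ with the same random choices is identical. By parts 2) and 4), its output is at distance at least $(1-a)\ell>\rho$ from $S$, so the run fails. Hence, by (14),
$$\tfrac12\le\Pr\{\tau>0\text{ at some listed point}\}+(T+1)\exp(-a^2k/8).$$

If $T+1\le\frac14\exp(a^2k/8)$, then with probability at least $1/4$ some listed point satisfies $\|B(\xi(v))-\xi(v)\|_\infty<\varepsilon$. Producing and testing the list takes at most $T+1$ evaluations of $B$. Since $B$ was arbitrary, Proposition 5.2 gives $T+1\ge2^{\gamma_0k}$. In either case $T\ge2^{\gamma n}$ for a suitable $\gamma>0$ and all large $n$. ∎

**Remark 5.1.** The criteria need not coincide. For fixed $m$, append a variable $x'\in\mathbb R^m$, and use the constraint $K(x)\times\mathbb R^m$ and the criteria $\mu(x,x'-a_i)$ with arbitrary points $a_i$. The solution set becomes $\{x^*\}\times\operatorname{conv}\{a_1,\dots,a_m\}$, and the same proof applies.

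Combining Theorems 4.2 and 5.1 settles the Hölder case.

**Corollary 5.1.1.** Let $\omega(r)=Lr^\alpha$ with $L>0$. For $0<\alpha\le2$ and $\rho_0=R$, put
$$\rho^*=\sup\{r\in(0,R]\mid Lr^\alpha>c(r)\},\qquad\sup\emptyset=0.$$
Then every $\rho>\rho^*$ is tractable and every positive $\rho<\rho^*$ is intractable. Moreover:

1) For $\alpha=1$, $\rho^*=2LR/(1+L^2)$ if $L\le1$, and $\rho^*=R$ if $L\ge1$.
2) For $\alpha<2$, $\rho^*>0$, and $\rho^*\sim(2LR)^{1/(2-\alpha)}$ as $L\to0$.
3) For $\alpha=2$, $\rho^*=0$ if and only if $2LM\le\mu$.
4) For $\alpha\le1$, the threshold is the same for maps satisfying the global condition (13).

If instead $\alpha>2$ and $2LM\rho_0^{\alpha-2}\le\mu$, then every $\rho>0$ is tractable.

*Proof.* An accuracy $\rho\ge\rho_0$ is attained by $z_0$. For $\alpha\le2$, the function
$$\frac{c(r)}{r^\alpha}=\frac{r^{2-\alpha}}{R+\sqrt{R^2-r^2}}$$
is strictly increasing on $(0,R]$. So $\omega>c$ on $(0,\rho^*)$ and $\omega<c$ on $(\rho^*,R]$, and the two theorems apply. Claims 1)–3) follow by comparing the displayed function with $L$. Claim 4) holds because $\omega$ is then concave.

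In the last case, $Lr^\alpha\le r^2/(2R)<c(r)$ on $(0,\rho_0]$, so Theorem 4.2 applies. ∎

### 5.3. Explicitly Given Constraint Maps

Under a complexity assumption, the same threshold persists when the algorithm can read a program for $K$.

Call $K$ *explicit* if $K(x)$ is an affine image of a fixed product of simplices, and the input contains a program for the coefficients of the affine map. For rational $x$, the program must compute $j$ binary digits within a fixed polynomial time bound in $j$ and the lengths of $x$ and of the program.

In the PPAD-complete problem End-of-Line, circuits describe a directed graph on $\{0,1\}^N$ with in- and out-degrees at most one and a known source. One must find another vertex of total degree one. A candidate can be checked in polynomial time. We use two known facts.

- **Reduction to Brouwer's problem** [20] [21]. From an End-of-Line instance one can construct in polynomial time rational numbers $\Lambda\ge1$, $\varepsilon>0$ and a map $B:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in the maximum norm and computable in polynomial time. Any rational $\xi$ with $\|B(\xi)-\xi\|_\infty\le\varepsilon$ yields a solution of the instance in polynomial time.
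- **Weighted polynomial reconstruction** [22]. Let $k$ be prime, and let $W_{ji}$, $j,i\in\mathbb F_k$, be nonnegative integers. In time polynomial in $k$ and $\sum W_{ji}$, one can list all polynomials $\pi$ over $\mathbb F_k$ of degree less than $N\le k$ with $\sum_jW_{j,\pi(j)}>\big(N\sum W_{ji}^2\big)^{1/2}$.

**Theorem 5.2.** Fix rational numbers $0<L\le1$ and $0<\rho<2L/(1+L^2)$. Consider problem (11) for explicit $L$-Lipschitz maps that have a solution of norm at most $1$.

1) If the accuracy is part of the input, then finding a point within that distance of $S$ is PPAD-hard.
2) If a point within distance $\rho$ of $S$ can be found in polynomial time, then End-of-Line instances with a unique solution can be solved in polynomial time.

*Proof.* Construct $B,\Lambda,\varepsilon$ from the End-of-Line instance.

For 1), use the map $A$ alone, with $\sigma=\min\{L,1/2\}$. By Lemma 5.1 it is $L$-Lipschitz, and its solutions are the points $\sigma(1,\theta\xi)$ with $B(\xi)=\xi$. Such points exist and have norm at most $1$. If $v$ is within $\sigma\theta\varepsilon/(\Lambda+1)$ of one of them, then $\|B(\xi(v))-\xi(v)\|_\infty\le\varepsilon$.

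For 2), let $s^*\in\{0,1\}^N$ be the unique solution of the instance. Choose rational $\ell,\sigma,a$ as in the proof of Theorem 5.1, with $\omega(s)=Ls$ and $b=r=\rho$. Let $k=q$ be the least prime with $k\ge16N/a^2$. Let $\pi$ be the polynomial over $\mathbb F_k$ with coefficient vector $s^*$. Let $e\in E$ have the nonzero coordinate of its $j$th block in position $\pi(j)$. Define $K$ by (12). It is $L$-Lipschitz by Proposition 5.1.

We claim that $s^*$ can be recovered in polynomial time, without prior knowledge of $e$, from any rational $x$ with $\tau(x)>0$ or $\psi(x)>0$. In the first case $\xi(v)$ is an $\varepsilon$-fixed point of $B$. In the second case put
$$J=\lceil2\sqrt k/a\rceil,\qquad W_{ji}=\big\lfloor J\max\{w_{ji},0\}/\|w\|\big\rfloor .$$
Then $\sum W_{ji}^2\le J^2$, and
$$\sum_jW_{j,\pi(j)}>Ja\sqrt k-k\ge\tfrac12Ja\sqrt k\ge2J\sqrt N .$$
So weighted reconstruction lists $\pi$. We identify it by testing the coefficient vectors of the listed polynomials as End-of-Line solutions. This proves the claim.

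A program for $K$ runs both recovery procedures at $x$. If either returns a verified solution, that solution is $s^*$, and the program computes $e$ and evaluates (12). Otherwise $\psi(x)=\tau(x)=0$, and the program returns $C_0\times A(v)$. This program can be written down from the instance in polynomial time, so $K$ is explicit.

By Proposition 5.1, 4), a point within $\rho$ of $S$ satisfies $\psi>0$. It therefore yields $s^*$. ∎

**Remark 5.2.** Part 2) does not assert PPAD-hardness at the exact threshold. End-of-Line instances with a unique solution are, however, hard under the cryptographic assumptions of Bitansky, Paneth and Rosen [23]. Theorem 5.1 requires no complexity assumption.

## References

[1] Li, J. and Mastroeni, G. (2010) Vector Variational Inequalities Involving Set-Valued Mappings via Scalarization with Applications to Error Bounds for Gap Functions. *Journal of Optimization Theory and Applications*, **145**, 355-372.

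[2] Aussel, D., Correa, R. and Marechal, M. (2011) Gap Functions for Quasivariational Inequalities and Generalized Nash Equilibrium Problems. *Journal of Optimization Theory and Applications*, **151**, 474-488.

[3] Gupta, R. and Mehra, A. (2017) Gap Functions and Error Bounds for Set-Valued Vector Quasi Variational Inequality Problems. *Applied Mathematics*, **8**, 1903-1917.

[4] Noor, M.A. and Oettli, W. (1994) On General Nonlinear Complementarity Problems and Quasi-Equilibria. *Le Matematiche*, **49**, 313-331.

[5] Nesterov, Yu. and Scrimali, L. (2011) Solving Strongly Monotone Variational and Quasi-Variational Inequalities. *Discrete and Continuous Dynamical Systems*, **31**, 1383-1396.

[6] Gupta, R. and Mehra, A. (2012) Gap Functions and Error Bounds for Quasi Variational Inequalities. *Journal of Global Optimization*, **53**, 737-748.

[7] Wachsmuth, G. (2020) Elliptic Quasi-Variational Inequalities under a Smallness Assumption: Uniqueness, Differential Stability and Optimal Control. *Calculus of Variations and Partial Differential Equations*, **59**, Article 82.

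[8] Jardim, M., Sagastizábal, C. and Solodov, M. (2026) Solving Quasi-Variational Inequalities Using the Progressive Decoupling of Linkages. arXiv:2608.27694.

[9] Attouch, H. and Wets, R.J.-B. (1993) Quantitative Stability of Variational Systems II. A Framework for Nonlinear Conditioning. *SIAM Journal on Optimization*, **3**, 359-381.

[10] Alphonse, A., Hintermüller, M. and Rautenberg, C.N. (2019) Recent Trends and Views on Elliptic Quasi-Variational Inequalities. In: *Topics in Applied Analysis and Optimisation*, Springer, Cham, 1-31.

[11] Kapron, B.M. and Samieefar, K. (2024) The Computational Complexity of Variational Inequalities and Applications in Game Theory. arXiv preprint.

[12] Bernasconi, M., Castiglioni, M., Celli, A. and Farina, G. (2024) On the Role of Constraints in the Complexity of Min-Max Optimization. arXiv preprint.

[13] Jourani, A. and Vilches, E. (2017) Moreau-Yosida Regularization of State-Dependent Sweeping Processes with Nonregular Sets. *Journal of Optimization Theory and Applications*, **173**, 91-116.

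[14] Hirsch, M.D., Papadimitriou, C.H. and Vavasis, S.A. (1989) Exponential Lower Bounds for Finding Brouwer Fixed Points. *Journal of Complexity*, **5**, 379-416.

[15] Babichenko, Y. (2016) Query Complexity of Approximate Nash Equilibria. *Journal of the ACM*, **63**, Article 36.

[16] Singer, Y. and Vondrák, J. (2015) Information-Theoretic Lower Bounds for Convex Optimization with Erroneous Oracles. *Advances in Neural Information Processing Systems*, **28**.

[17] Rockafellar, R.T. and Wets, R.J.-B. (1998) *Variational Analysis*. Springer, Berlin.

[18] Chan, D. and Pang, J.-S. (1982) The Generalized Quasi-Variational Inequality Problem. *Mathematics of Operations Research*, **7**, 211-222.

[19] Nadler, S.B. (1969) Multi-Valued Contraction Mappings. *Pacific Journal of Mathematics*, **30**, 475-488.

[20] Papadimitriou, C.H. (1994) On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence. *Journal of Computer and System Sciences*, **48**, 498-532.

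[21] Daskalakis, C., Goldberg, P.W. and Papadimitriou, C.H. (2009) The Complexity of Computing a Nash Equilibrium. *SIAM Journal on Computing*, **39**, 195-259.

[22] Guruswami, V. and Sudan, M. (1999) Improved Decoding of Reed-Solomon and Algebraic-Geometry Codes. *IEEE Transactions on Information Theory*, **45**, 1757-1767.

[23] Bitansky, N., Paneth, O. and Rosen, A. (2015) On the Cryptographic Hardness of Finding a Nash Equilibrium. *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, 1480-1498.
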